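# On the Time Required for Training of QNNs: Learning Curves of Gradient Flow on Phase-Locking Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantum No-Free-Lunch (QNFL) theorem bounds the risk of a Quantum Neural Network (QNN) that is perfectly trained on $t$ entangled samples of a Haar-random $d$-dimensional unitary. It does not say whether training reaches this point, or when. Moreover, simulations show an unexplained increase of the final loss when the average Schmidt rank $\bar r$ satisfies $\bar rt=d$. We study these questions for exact gradient flow on the full unitary group, with $d\to\infty$ and $t=O(d)$.

(i) We introduce *phase locking*, a quantitative spreading and non-orthogonality condition on the samples. For all phase-locking training sets, loss and risk follow deterministic curves after a plateau of length of order $\ln d$, and the loss tends to zero. If the samples are also robustly linearly independent, the risk attains the QNFL bound.

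(ii) For a growing number of phase-locking Haar-random samples with equal Schmidt coefficients, we obtain the curves in closed form. They depend only on $\alpha=\lim\bar rt/d$. The limiting loss decays exponentially in the training time $s$ if $\alpha\neq1$, but as $s^{-3/2}$ if $\alpha=1$, with or without entanglement.

(iii) For such random samples, the phase-locking condition is essentially sharp. It holds for every Schmidt rank if $\alpha>1$. When it is reversed, training runs into a second plateau on which the loss has dropped but the risk has not.

## 1 Introduction

A QNN can learn an unknown unitary transformation from pairs of input and output states. The QNFL theorem limits how well this can work: for a Haar-random target in dimension $d$, about $d$ unentangled samples are needed to make the risk small [2]. Entanglement with a reference system lowers this number to $d/r$ for samples of Schmidt rank $r$ [3]. Mandl et al. [1] showed that the average rank $\bar r$ can replace $r$. They also identified two structural requirements for attaining the bound, *orthogonal partitioning resistance* (OPR) and linear independence on the input system.

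These requirements were derived under the assumption of *perfect training*, that is, of zero loss. However, the loss is not convex. It is blind to the phase of each output, so the optimizer has to align $t$ unknown phases, and it starts on a barren plateau. The experiments in [1] show that this matters. After a fixed number of iterations, the loss has outliers exactly at $\bar rt=d$, the point at which the QNFL bound first allows zero risk. Mandl et al. left open why this happens and whether entanglement causes it.

**Contributions:** We analyze the training process itself, modeled as exact gradient flow on the unitary group for large $d$.

We (i) prove a dynamical QNFL theorem (Theorem 1 and Corollary 1). It applies to deterministic training sets with varying Schmidt ranks, provided that they satisfy phase locking, a quantitative counterpart of OPR. It describes loss and risk from the random start onward, and it turns perfect training into an asymptotic conclusion.

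We (ii) solve the dynamics in closed form for balanced phase-locking samples (Theorem 2). For phase-locking Haar-random samples with comparable Schmidt coefficients, we prove a power-law slowdown at $\bar rt/d\to1$ and exponential decay at every other ratio (Theorem 3). The slowdown also occurs without entanglement.

Finally, we (iii) show that the phase-locking condition is essentially sharp for Haar-random samples with equal Schmidt coefficients (Theorem 4).

Section 2 gives the background and the research questions. Section 3 proves the dynamical QNFL theorem, and Section 4 applies it to different structures of the training samples. Section 5 discusses related work and Section 6 concludes. Longer proofs are in the appendix.

## 2 Background, Model, and Problem Statement

### 2.1 Supervised Learning with Entangled Samples

The target $U$ acts on a space $\mathcal H_X$ of dimension $d$. The $t$ training inputs have Schmidt decompositions
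$$|\psi_j\rangle=\sum_{k=1}^{r_j}\sqrt{c_{j,k}}\,|\xi_{j,k}\rangle_X|\chi_{j,k}\rangle_R,$$
and the outputs are $(U\otimes I)|\psi_j\rangle$. Let $\rho_j$ be the reduced state of $|\psi_j\rangle$ on $\mathcal H_X$, let $\bar r=\frac1t\sum_jr_j$, and write $\operatorname{tr}=\frac1d\operatorname{Tr}$. For a hypothesis $V$ and $W=U^\dagger V$, the loss and the risk are [1, 3]
$$L=1-\frac1t\sum_j|\operatorname{Tr}\rho_jW|^2,\qquad R=\frac d{d+1}\left(1-|\operatorname{tr}W|^2\right).$$
For Haar-random $U$ and perfect training, the QNFL theorem states that
$$\mathbb E R\ge1-\frac{(\bar rt)^2+d+1}{d(d+1)}.\tag{1}$$

The vectors $|\xi_{j,k}\rangle$ span the *known subspace*, with projector $\Pi$ and dimension $d_S$. The samples are *linearly independent in $\mathcal H_X$* if $d_S=\bar rt$. They are *OPR* if the inputs cannot be split into two nonempty, mutually orthogonal subsets.

### 2.2 Training by Gradient Flow

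For matrices, $\|A\|$ is the operator norm, $\|A\|_2^2=\operatorname{tr}A^\dagger A$ and $\|A\|_{\rm HS}^2=\operatorname{Tr}A^\dagger A$. On $\mathbb C^t$ we use $\langle q,y\rangle=\frac1t\sum_j\bar q_jy_j$ and the correspondingly normalized norms $|y|_p$. The all-ones vector is $\mathbf 1$. Define
$$Z(A)_j=\operatorname{Tr}\rho_jA,\qquad M(y)=\frac dt\sum_jy_j\rho_j,\qquad\Sigma=M(\mathbf 1),\qquad K_{jk}=\frac dt\operatorname{Tr}\rho_j\rho_k.$$

The *overlap matrix* $K=Z\circ M$ is positive semidefinite. Let $\lambda\ge\lambda'$ be its two largest eigenvalues, with $\lambda'=0$ if $t=1$. Let $v\ge0$ be an eigenvector for $\lambda$ with $|v|_2=1$. We have $\operatorname{tr}\Sigma=1$ and $1\le\operatorname{tr}\Sigma^2\le\lambda\le\|\Sigma\|$. The identity $\operatorname{tr}(M(y)^\dagger A)=\langle y,Z(A)\rangle$ and the Cauchy–Schwarz inequality give
$$\begin{aligned}\|M(y)\|_2^2&=\langle y,Ky\rangle,&\quad|Z(A)|_2&\le\sqrt\lambda\,\|A\|_2,\\ \|M(y)\|&\le\|\Sigma\|\,|y|_\infty,&\quad|Z(A)|_\infty&\le\|A\|.\end{aligned}\tag{2}$$

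We train by gradient flow on the unitary group with the metric $\|\cdot\|_2$. Since $L=1-|Z(W)|_2^2$ and the tangent projection is $A\mapsto\frac12(A-WA^\dagger W)$, the flow is
$$\dot W=F(W):=M(Z(W))-W\,M(Z(W))^\dagger\,W.\tag{3}$$
Updates of this kind are used in [5, 7], and such flows are a standard model for overparameterized circuits [6]. Appendix E shows that gradient flow on the angles of a circuit with $\mathrm{poly}(d)$ gates reproduces (3) on the time scale studied here.

As in the QNFL theorem, $U$ is Haar-random and independent of the inputs and of the initial hypothesis. Hence $W_0=W(0)$ is Haar-random. We write $L(s)$, $R(s)$ and $z(s)=Z(W(s))$ for the values at training time $s$.

### 2.3 Problem Statement

The bound (1) describes the end of training only if the optimizer fits the samples. Our first question is therefore: *"RQ1: For which training samples does gradient flow attain the QNFL bound, and how do loss and risk evolve on the way?"*

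The second concerns the observation in [1]: *"RQ2: Does training slow down at $\bar rt=d$, and is entanglement the cause?"*

## 3 Proving a Dynamical QNFL Theorem

The proof extends (3) from unitaries to all contractions. We show that a Haar-random unitary behaves like the center $0$ of this matrix ball, which is an unstable fixed point, and that the flow leaves it in the direction given by $v$.

Section 3.1 states the requirements on the samples. Section 3.2 constructs the solution that starts at the center, and Section 3.3 controls the initial plateau. Section 3.4 combines the two.

### 3.1 Phase Locking

Non-orthogonal inputs have $\operatorname{Tr}\rho_j\rho_k>0$. For OPR samples, $K$ is therefore irreducible, and the Perron–Frobenius theorem gives $\lambda>\lambda'$ and $v>0$. We require these properties uniformly in $d$. Throughout, $\ell=\ln d$, and a quantity is *negligible* if it is $O(\ell^{-A})$ for every $A$.

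> **Definition 1 (Regular Training Samples).** Let $b\ge2$. A training set is *$b$-regular* if $t\le bd$, $\|\Sigma\|\le b$, $\lambda-\lambda'\ge1/b$, and $1/b\le v_j\le b$ for all $j$. Its *gap* is $g=1-\lambda'/\lambda$.

> **Definition 2 (Phase-Locking Training Samples).** A sequence of $b$-regular training sets, with $b$ fixed and $d\to\infty$, is *phase locking* if $t\,d^{-2g}$ is negligible.

Definition 2 expresses a competition between the eigenmodes of $K$. Each mode starts with amplitude about $1/d$. The mode $v$, in which all phases agree, reaches order one at time $\ell/\lambda$. By then the other modes together have size at most about $\sqrt t\,d^{-g}$.

From now on, the samples are $b$-regular and $d$ is large. The constants $c,C>0$ depend only on $b$ and may change from line to line. We write $f\asymp h$ for equality up to such constants, and $f\lesssim h$ for $f\le\ell^Ch$.

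### 3.2 The Center Curve

For a prescribed continuous path $q(s)\in\mathbb C^t$, consider the Riccati equation
$$\dot A=M(q)-A\,M(q)^\dagger A.\tag{4}$$

**Lemma 1.** *The flow of (4) preserves contractions and unitaries. On contractions it is holomorphic in the initial value, and it is Lipschitz in $\|\cdot\|$ and $\|\cdot\|_2$ with constant $\exp(2b\int|q|_\infty)$. If the contractions $A$ and $A'$ solve (4) and (3), respectively, then $\Delta=\|A-A'\|_2$ satisfies*
$$\dot\Delta\le2b|q|_\infty\Delta+2\sqrt\lambda\,|Z(A')-q|_2,\tag{5}$$
$$\dot\Delta\le(2\lambda+2b|q|_\infty)\Delta+2\sqrt\lambda\,|Z(A)-q|_2.\tag{6}$$

*Proof.* The matrix $Q=I-A^\dagger A$ obeys $\dot Q=-A^\dagger M(q)Q-QM(q)^\dagger A$. It evolves by congruence, which preserves $Q\succeq0$ and $Q=0$. The right-hand side of (4) is holomorphic in $A$ and $2b|q|_\infty$-Lipschitz on contractions. Replacing $q$ by $Z(A')$ changes it by at most $2\|M(Z(A')-q)\|_2$. With (2), this gives (5), and the triangle inequality gives (6). ∎

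**Lemma 2 (Center curve).** *There is a unique solution $X(s)$, $s\in\mathbb R$, of $\dot X=F(X)$ with*
$$\|X(s)-e^{\lambda s}M(v)/\lambda\|\le Ce^{3\lambda s}\qquad(s\le0).\tag{7}$$
*It satisfies $0\preceq X\preceq\Pi$. Define*
$$x=Z(X),\qquad\mathcal L=1-|x|_2^2,\qquad\mathcal E=\operatorname{tr}(\Pi-X),\qquad\mathcal R=1-(d_S/d-\mathcal E)^2.$$
*Let $n(h)$ be the fraction of eigenvalues of $\Sigma$ in $(0,h]$. Then $\mathcal L$ is nonincreasing, and for $s\ge1$,*
$$\tfrac14n(c/s)\le\mathcal E(s)\le2\operatorname{tr}\big(\Pi e^{-cs\Sigma}\big),\qquad\mathcal E(s)\asymp\int_s^\infty\mathcal L,\qquad\mathcal L(s)\le C/s.\tag{8}$$
*(See Appendix A for the proof.)*

Write $s_+=\max(s,0)$. By (7), $\int_{-\infty}^s|x|_\infty\le C+s_+$. Hence (4) with $q=x$ can be started at time $-\infty$ from any contraction $A$, as a uniform limit of solutions started at finite times. We call this solution $\Psi_s(A)$. Lemma 1 shows that $\Psi_s$ is $Ce^{2bs_+}$-Lipschitz and that $\Psi_s(0)=X(s)$.

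The function $\zeta\mapsto\Psi_s(\zeta W_0)$ is holomorphic on the unit disc and continuous on its closure. Since $e^{i\theta}W_0$ has the same law as $W_0$, the mean value property gives
$$\mathbb E\,\Psi_s(W_0)=X(s).\tag{9}$$

### 3.3 Leaving the Initial Plateau

Let
$$y(s)=e^{sK}z(0),\qquad\sigma(s)=\big(\sqrt t\,e^{\lambda's}+e^{\lambda s}\big)/d.$$
The next lemma shows that (9) holds for a typical $W_0$, and that early training is linear up to a *cubic* error.

**Lemma 3.** *There are a constant $C_1$ and an event $\mathcal G$ of probability at least $1-d^{-8b}$ on which the following hold.*

*(a) For all $\theta$, all $|s|\le2\ell$ and all $\rho\in\{I/d,\rho_1,\dots,\rho_t\}$,*
$$\big|\operatorname{Tr}\rho\big(\Psi_s(e^{-i\theta}W_0)-X(s)\big)\big|\lesssim d^{-1/2}e^{2bs_+}.$$

*(b) For all $s\ge0$ with $\sigma(s)\le\ell^{-C_1}$,*
$$|z(s)|_\infty\lesssim\sigma(s),\qquad|z(s)-y(s)|_2\lesssim d^{-1/2}\sigma(s)+\sigma(s)^3.$$
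*(See Appendix B for the proof.)*

The length of the plateau is set by the initial amplitude of the mode $v$. We define $\theta$ and the *escape time* $s_*$ by
$$\omega:=\langle v,z(0)\rangle=e^{i\theta}e^{-\lambda s_*}.$$
Here $d\omega/\sqrt\lambda=\operatorname{Tr}(AW_0)$ with $A=M(v)/\sqrt\lambda$ and $\operatorname{Tr}AA^\dagger=d$. Such a variable has second moment one, and its real part is within total variation distance $O(1/d)$ of a centered normal variable of variance $1/2$ [23]. Thus $\lambda s_*-\ln d$ is bounded in probability, and
$$\mathbb P\big(\ell^{-1}\le d|\omega|\le\ell\big)\ge1-C/\ell.\tag{10}$$

### 3.4 Loss and Risk During Training

**Theorem 1 (Dynamical QNFL theorem).** *For every $b$ there is a $C$ such that the following holds. Take any $b$-regular training set with $d\ge C$, and put $\varepsilon=\sqrt t\,d^{-g}+d^{-1/2}$. With probability at least $1-C/\ln d$, the gradient flow (3) satisfies, for all $s\ge0$,*
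$$|L(s)-\mathcal L(s-s_*)|+|R(s)-\mathcal R(s-s_*)|\le(\ln d)^C\,\varepsilon^{1/3}\,e^{C(s-s_*)_+}.$$
*For phase-locking samples and any fixed $T$, the error tends to zero in probability, uniformly on $[0,s_*+T]$.*

*Proof.* Put $\delta=\varepsilon^{1/3}$ and $T=(s-s_*)_+$. We may assume $\delta\le\ell^{-C_1-2}$ and $T\le\ell$, since otherwise the bound is trivial. We work on the intersection of $\mathcal G$ and the event in (10). Define
$$q(s)=e^{i\theta}x(s-s_*),\qquad\widehat W(s)=e^{i\theta}\Psi_{s-s_*}(e^{-i\theta}W_0),\qquad\Delta=\|W-\widehat W\|_2.$$
Then $\widehat W$ solves (4), $\int_{-\infty}^s|q|_\infty\le C+T$, and $\Delta(0)\le C|\omega|\lesssim1/d$.

Let $s_1\ge0$ be the time at which $|\omega|e^{\lambda s_1}=\delta$. Then $e^{\lambda s_1}\le\ell\delta d\le d$. Consequently $\sqrt t\,e^{\lambda's_1}/d\le\varepsilon$ and $\sigma(s_1)\le\varepsilon+\ell\delta\le\ell^{-C_1}$. On $[0,s_1]$, Lemma 3(b) and (7) give
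$$|z-y|_2\lesssim\varepsilon,\qquad|y-\omega e^{\lambda s}v|_2\le e^{\lambda's}|z(0)|_2\lesssim\varepsilon,\qquad|q-\omega e^{\lambda s}v|_2\le C\delta^3.$$
Hence $|z-q|_2\lesssim\delta^3$ on this interval, and (5) yields $\Delta\lesssim\delta^3$.

After $s_1$ we use (6). Its growth factor up to time $s$ is at most $C\delta^{-2}e^{4bT}$. By Lemma 3(a), its forcing term is $\lesssim d^{-1/2}e^{2bT}\le\delta^3e^{2bT}$. Therefore
$$\Delta(s)\lesssim\delta\,e^{6bT}.$$
By (2) and Lemma 3(a), the same bound holds for $|z(s)-q(s)|_2$ and for $|\operatorname{tr}W(s)-e^{i\theta}\operatorname{tr}X(s-s_*)|$. The formulas for $L$ and $R$ give the claim. ∎

To cover arbitrarily late times, we use a robust form of the phase alignment argument of [1].

**Lemma 4.** *Every unitary $W$ satisfies $1-|\operatorname{tr}\Sigma W|^2\le(1+2b^6)L$.*

*Proof.* Let $z=Z(W)$ and write
$$(z_j-z_k)\rho_j^{1/2}\rho_k^{1/2}=\rho_j^{1/2}(W-z_k)\rho_k^{1/2}-\rho_j^{1/2}(W-z_j)\rho_k^{1/2}.$$
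Take squared Hilbert–Schmidt norms, multiply by $d/t^2$ and sum. Since $\|\Sigma\|\le b$, this gives $\frac1t\sum_{j,k}K_{jk}|z_j-z_k|^2\le4bL$. For $w_j=v_jz_j$ we obtain
$$\langle w,(\lambda-K)w\rangle=\frac1{2t}\sum_{j,k}K_{jk}v_jv_k|z_j-z_k|^2\le2b^3L.$$
Regularity now gives $\min_{\zeta\in\mathbb C}|z-\zeta\mathbf 1|_2^2\le2b^6L$. This minimum equals $1-L-|\operatorname{tr}\Sigma W|^2$. ∎

**Corollary 1 (The QNFL bound is attained).** *Let the samples be phase locking, and let $s_d$ be any deterministic times with $\lambda s_d-\ln d\to\infty$. Then $L(s_d)\to0$ in probability. If also*
$$\lim_{h\to0}\limsup_{d\to\infty}n(h)=0,\tag{11}$$
*then $R(s_d)=1-(d_S/d)^2+o(1)$ in probability.*

*Proof.* For fixed $T$, monotonicity of the loss, Theorem 1 and (8) give $L(s_d)\le C/T+o(1)$ with probability tending to one. Hence $L(s_d)\to0$.

By Lemma 4, some phase $\varphi$ satisfies $\|(W-e^{i\varphi})\Sigma^{1/2}\|_2^2=2-2|\operatorname{tr}\Sigma W|\to0$. Splitting the spectrum of $\Sigma$ at $h$ gives
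$$|\operatorname{tr}\Pi W-e^{i\varphi}d_S/d|\le2n(h)+o(1)/\sqrt h.$$

Finally, let $Q$ be any unitary that is the identity on the known subspace. Then $F(QW)=QF(W)$, so $QW(s_d)$ and $W(s_d)$ have the same law. Averaging over $Q$ gives $\mathbb E|\operatorname{Tr}(I-\Pi)W(s_d)|^2\le1$. ∎

We call samples *robustly linearly independent* if $d_S=\bar rt$ and (11) holds. For such phase-locking samples, the risk in Corollary 1 is the right-hand side of (1) up to $o(1)$.

## 4 Effect of the Training Sample Structure on the Training Time

Section 4.1 computes the center curve when all samples play the same role. Section 4.2 applies the results to random samples, and Section 4.3 examines samples that are not phase locking.

### 4.1 Balanced Training Samples

> **Definition 3 (Balanced Training Samples).** A sequence of training sets is *balanced with spectrum $\mu$* if the eigenvalue distribution of $\Sigma$ converges weakly to $\mu$, and $|Z(\Sigma^k)-\operatorname{tr}(\Sigma^{k+1})\mathbf 1|_2\to0$ for every $k\ge1$.

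The second condition holds exactly for a single sample, and for samples that form one orbit of a finite group of unitaries on $\mathcal H_X$. Put
$$m(u)=\int\nu\tanh(u\nu)\,d\mu(\nu),\qquad\lambda_0=\int\nu^2\,d\mu(\nu).$$
Since $m(u)=\lambda_0u+O(u^3)$, the scalar equation $\dot u=m(u)$ has a unique solution with $u(s)=e^{\lambda_0s}/\lambda_0+O(e^{3\lambda_0s})$ as $s\to-\infty$.

**Theorem 2 (Learning curves in closed form).** *Let the samples be phase locking and balanced with spectrum $\mu$. Then, in probability and uniformly for $s$ in compact subsets of $\mathbb R$,*
$$\begin{aligned}L(s_*+s)&\to L_\mu(s):=1-\Big(\int\nu\tanh(u(s)\nu)\,d\mu\Big)^2,\\ R(s_*+s)&\to R_\mu(s):=1-\Big(\int\tanh(u(s)\nu)\,d\mu\Big)^2.\end{aligned}\tag{12}$$

*Proof.* The case $k=1$ of Definition 3 gives $|(K-\lambda_0)\mathbf 1|_2\to0$. Taking the inner product with $v$ shows $\lambda\to\lambda_0$. The spectral gap then gives $|v-\mathbf 1|_2\to0$.

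The matrix $A(s)=\tanh(u(s)\Sigma)$ solves (4) with $q=m(u(s))\mathbf 1$. By polynomial approximation of $\tanh$, we have $|Z(A)-q|_2\to0$ uniformly for $s\le T$.

Fix $S>0$. By (7), $\|X(-S)-A(-S)\|_2\le Ce^{-3\lambda_0S}+o(1)$. Inequality (6) then gives
$$\limsup_{d\to\infty}\ \sup_{-S\le s\le T}\|X(s)-A(s)\|_2\le C_T\,e^{2\lambda_0S}e^{-3\lambda_0S}.$$
Let $S\to\infty$ and apply Theorem 1. ∎

Thus an eigendirection of $\Sigma$ with eigenvalue $\nu$ is learned to the extent $\tanh(u\nu)$. The static QNFL theorem counts the nonzero eigenvalues and corresponds to $u=\infty$.

### 4.2 Random Samples and the Slowdown at $\bar rt=d$

As in the first experiment of [1], we now draw the Schmidt bases on $\mathcal H_X$ independently from the Haar measure. The Schmidt coefficients are deterministic, $t\to\infty$, and $\bar rt/d\to\alpha\in(0,\infty)$. We distinguish two cases.

- The samples are *flat* if $r_j=r$ and $c_{j,k}=1/r$. The rank $r\ge1$ may depend on $d$.
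- More generally, they are *comparable* if, for a constant $b_0$, all $dc_{j,k}/t$ lie in $[1/b_0,b_0]$ and at least $t/b_0$ samples attain the largest purity $\operatorname{Tr}\rho_j^2$. This allows varying Schmidt ranks.

Constants may now depend on $b_0$ and $\alpha$. Put $a_j=(d\operatorname{Tr}\rho_j^2-1)/t$ and $a=\max_ja_j$. Let $\bar\lambda>a$ solve $\frac1t\sum_j(\bar\lambda-a_j)^{-1}=1$, and put $\bar g=1-a/\bar\lambda$. The Marchenko–Pastur law [24] is
$$d\mu_\alpha=(1-\alpha)_+\delta_0+\frac{\alpha\sqrt{(\nu_+-\nu)(\nu-\nu_-)}}{2\pi\nu}\,1_{[\nu_-,\nu_+]}\,d\nu,\qquad\nu_\pm=(1\pm\alpha^{-1/2})^2.$$

**Lemma 5.** *With probability tending to one, comparable random samples are $b$-regular for a constant $b$, and*
$$\|K-\mathbb EK\|\le d^{-1/5},\qquad g=\bar g+O(d^{-1/5}),\qquad d_S=\min(\bar rt,d).$$
*The eigenvalue distribution of $\Sigma_0=\frac d{\bar rt}\sum_{j,k}|\xi_{j,k}\rangle\langle\xi_{j,k}|$ converges to $\mu_\alpha$ in probability. Flat samples have $\Sigma=\Sigma_0$ and satisfy Definition 3 in probability. (See Appendix C for the proof.)*

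Accordingly, we call random samples phase locking if $t\,d^{-2\bar g}$ is negligible. For flat samples,
$$a=\frac d{rt}-\frac1t,\qquad\bar g=\frac1{1+a}\ge\frac{rt}{rt+d}.$$
Hence flat samples are phase locking in each of the following cases:

1. $rt\ge(1+\ell^{-1/2})\,d$, for any $r\ge1$. This includes every $\alpha>1$.
2. $r\ge d^\beta$ for a fixed $\beta>\frac{1-\alpha}{1+\alpha}$. At $\alpha=1$, any $\beta>0$ suffices.

**Theorem 3 (Critical slowdown).** *Let the random samples be comparable and phase locking. Then both conclusions of Corollary 1 hold, and the limiting risk is $R_\infty=1-\min(\alpha,1)^2$.*

*(a) For flat samples, (12) holds with $\mu=\mu_\alpha$, whatever the Schmidt rank. As $s\to\infty$,*
$$L_{\mu_\alpha}(s)\asymp s^{-3/2}\exp\!\big(-2(1-\alpha^{-1/2})^2s\big).$$
*At $\alpha=1$, with $\eta(p)=\sum_{k\ge1}(-1)^{k-1}k^{-p}$,*
$$L_{\mu_1}(s)\sim\frac{\eta(3/2)}{\sqrt{2\pi}}\,s^{-3/2},\qquad R_{\mu_1}(s)\sim\sqrt{\frac8\pi}\,\eta(1/2)\,s^{-1/2}.$$

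*(b) For comparable samples and each fixed $s\ge2$, the following hold with probability tending to one, with constants independent of $s$:*
$$\begin{aligned}\alpha=1:&\quad L(s_*+s)\asymp s^{-3/2},\qquad R(s_*+s)\asymp s^{-1/2};\\ \alpha\ne1:&\quad L(s_*+s)+|R(s_*+s)-R_\infty|\le Ce^{-cs}.\end{aligned}$$

*Proof.* We condition on the samples. Passing to subsequences, we may assume that the conclusions of Lemma 5 hold almost surely for large $d$. We have $b_0^{-2}\Sigma_0\preceq\Sigma\preceq b_0^2\Sigma_0$, so the ordered eigenvalues of $\Sigma$ and $\Sigma_0$ are comparable. Also $1-d_S/d\to\mu_\alpha(\{0\})$. These facts give (11), so Corollary 1 applies.

For (a), apply Theorem 2 and use $1-\tanh(u\nu)=2/(e^{2u\nu}+1)$. If $\alpha\ne1$, the density vanishes like a square root at $\nu_->0$. Laplace's method gives $1-m(u)\asymp u^{-3/2}e^{-2\nu_-u}$.

If $\alpha=1$, the density is asymptotic to $1/(\pi\sqrt\nu)$ at zero and bounded by this function. For $p\in\{0,1\}$, rescaling and dominated convergence give
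$$\int\nu^p\big(1-\tanh(u\nu)\big)\,d\mu_1\sim\frac2\pi\,\Gamma(p+\tfrac12)\,\eta(p+\tfrac12)\,(2u)^{-p-1/2}.$$
In both cases $1-m(u)$ is integrable at infinity, so $u(s)=s+O(1)$. Inserting this into (12) proves (a).

For (b), the first part of (8) gives
$$\tfrac14\mu_\alpha\big((0,c/s]\big)-o(1)\le\mathcal E(s)\le2\int_{\nu>0}e^{-cs\nu}\,d\mu_\alpha+o(1).$$
Thus $\mathcal E(s)\asymp s^{-1/2}$ if $\alpha=1$, and $\mathcal E(s)\le Ce^{-cs}$ otherwise. Since $\mathcal L$ is nonincreasing, the second part of (8) gives, for $A>1$,
$$\frac{c\,\mathcal E(s)-C\,\mathcal E(As)}{As}\le\mathcal L(s)\le\frac{C\,\mathcal E(s/2)}s.$$
Choose $A$ to be a large constant and apply Theorem 1. ∎

This answers RQ2 for phase-locking gradient flow. On the limiting curve for flat samples, reaching a small loss $L$ takes time about $\ln(1/L)/(2\nu_-)$ if $\alpha\neq1$, but about $(0.305/L)^{2/3}$ if $\alpha=1$. The cause is the accumulation of eigenvalues of $\Sigma$ at zero: at the QNFL threshold the samples are only barely linearly independent.

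Entanglement is not the cause. The same critical curve arises from $t=\lceil(1+\ell^{-1/2})d\rceil$ unentangled samples and from $\sqrt d$ samples of Schmidt rank $\sqrt d$.

The experiments in [1] use six qubits, another ansatz and random Schmidt coefficients. Theorem 3 therefore identifies a mechanism for their outliers, but does not predict the measured values.

### 4.3 Effect of Samples That Are Not Phase Locking

If the condition of Definition 2 is reversed, the incoherent modes leave the plateau first. The QNN then begins to fit each sample with its own phase, even though the overlap matrix is irreducible.

**Theorem 4 (Second plateau).** *Take flat random samples for which $d^{2\bar g}/t$ is negligible, and put $s_0=a^{-1}\ln(d/\sqrt t)$. There is a $c>0$ such that, for every fixed $T\ge0$,*
$$\mathbb P\big(c\le L(s_0+T)\le1-c\big)\to1,\qquad R(s_0+T)\to1\ \text{in probability}.$$
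*(See Appendix D for the proof.)*

No time shift of (12) behaves in this way, because there the risk approaches one only if the loss does. For $\alpha<1$ and $r=d^{\beta+o(1)}$, Theorems 3 and 4 thus locate a transition at
$$\beta=\frac{1-\alpha}{1+\alpha}.$$
Below the QNFL threshold, sufficient entanglement removes the second plateau. Above the threshold, the limiting curves of flat samples do not depend on the Schmidt rank at fixed $\alpha$.

## 5 Related Work

The QNFL theorems of Poland et al. [2], Sharma et al. [3] and Mandl et al. [1] are the basis of this work. Wang et al. [8] add the effect of finitely many measurements. Caro et al. [9] and Favre et al. [10] bound the risk of a given hypothesis in terms of its performance on the training data or distribution. These works do not follow an optimizer. Mandl et al. [4] bound the loss improvement that a maximally entangled sample allows within a local neighborhood. In contrast, we follow the trajectory for many samples.

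For overparameterized circuits, Kiani et al. [11] observe power-law convergence numerically, and Larocca et al. [12] study a transition in the number of *parameters*. Our transitions concern the number and the rank of the *samples*. You et al. [6] prove convergence for variational eigensolvers, and B. Zhang et al. [14] find a dynamical transition governed by the target value of an observable. K. Zhang et al. [13] analyze random quantum data through the tangent kernel. Here, the linearization at the starting point describes only the initial plateau.

Several ingredients have earlier origins. The gradient flow of the phase-sensitive gate fidelity is a solvable Riccati equation [15]. Identity (9) is a matrix analogue of the Ott–Antonsen reduction for phase oscillators [16] and of its interpretation by Möbius maps [17]. For a single maximally entangled sample, (12) reduces to their equation. Critical slowing caused by the Marchenko–Pastur edge is classical in linear regression [18, 19]. A logarithmically long escape from a random start is known in phase retrieval [20]. To our knowledge, the reduction of the non-convex many-sample flow to the center curve, the resulting QNFL learning curves and the phase-locking threshold are new.

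## 6 Conclusion

For phase-locking samples, gradient flow achieves asymptotically perfect training, and it attains the QNFL bound if the samples are robustly linearly independent. Both structural requirements of [1] have dynamical counterparts. The gap of the overlap matrix, a quantitative form of OPR, governs whether the phases align on the initial plateau. The small eigenvalues of $\Sigma$, a quantitative form of linear independence, govern the convergence afterwards. For comparable phase-locking random samples, they cause a power-law slowdown exactly when $\bar rt/d\to1$.

Several cases remain open. We have not determined how the flow leaves the second plateau. The narrow window between Theorems 3 and 4, which contains $r=1$ with $t=d$ exactly, is not covered. Our results give a loss that vanishes as $d\to\infty$, not exactly zero loss at finite $d$. Finally, they assume exact gradients and a fully expressive ansatz, so they do not bound the number of measurements.

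## Appendix

### A Proof of Lemma 2

**Existence.** Let $\Phi=M\circ Z$. Then $F(A)=\Phi A-A(\Phi A)^\dagger A$ and $\Phi M(v)=\lambda M(v)$. The entries of $e^{sK}$ are nonnegative, and $|w_j|\le b|w|_\infty v_j$. Hence
$$|e^{sK}w|_\infty\le b^2e^{\lambda s}|w|_\infty\qquad(s\ge0).\tag{13}$$
Since $e^{s\Phi}A=A+\int_0^sM(e^{s'K}Z(A))\,ds'$, it follows that $\|e^{s\Phi}A\|\le Ce^{\lambda s}\|A\|$.

By variation of constants, a solution with the asymptotics (7) is a fixed point of
$$X\mapsto e^{\lambda s}M(v)/\lambda-\int_{-\infty}^se^{(s-s')\Phi}\big[X(\Phi X)^\dagger X\big](s')\,ds'.$$
Use the norm $\sup_{s\le-S}e^{-\lambda s}\|X(s)\|$, for a large constant $S$. On the ball of radius $2b^2$, the integral term has norm and Lipschitz constant at most $Ce^{-2\lambda S}$. The map is therefore a contraction, and it preserves Hermitian paths. Its fixed point extends to all times by Lemma 1 and satisfies (7). Increasing $S$, we also have $x(s)\ge\frac12e^{\lambda s}v$ for $s\le-S$.

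**Positivity.** Let $N=M(x)$, and let $G(s,s')$ be the propagator of $\dot G=-NG$. Put $Y(s)=G(s,-\infty)G(s,-\infty)^\dagger$, so that $\dot Y=-NY-YN$. Differentiation shows that $(I-Y)(I+Y)^{-1}$ solves (4) with $q=x$. It tends to zero as $s\to-\infty$, so it equals $X$. As long as $x\ge0$, the propagator is a contraction, and
$$0\preceq Y\preceq I,\qquad X\succeq\tfrac12(I-Y),\qquad Y\preceq I-X\preceq2Y.\tag{14}$$

Put $\kappa=\frac12e^{-b(S+8)}$, with $S$ large enough that $64b^3\kappa\le1$. Then $x\ge\kappa v$ on $[-S-8,-S]$. Suppose that this inequality persists up to a time $s\ge-S$. Then $N\succeq N_0:=\kappa M(v)$ on $[s-8,s]$.

For a unit vector $\psi$, let $\phi(s')=G(s,s')^\dagger\psi$. It satisfies $\phi'=N\phi$ and $\phi(s)=\psi$. By (14),
$$J:=\int_{s-8}^s\phi^\dagger N\phi\,ds'=\tfrac12\big(1-\|\phi(s-8)\|^2\big)\le\psi^\dagger X(s)\psi.$$
Since $\|N\|\le b$, Cauchy–Schwarz gives $\|\phi-\psi\|^2\le8bJ$ on this interval. We integrate
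$$\psi^\dagger N_0\psi\le2\phi^\dagger N\phi+2\|N_0\|\,\|\phi-\psi\|^2$$
and use $\|N_0\|\le\kappa b^2$. This gives $8\psi^\dagger N_0\psi\le(2+128b^3\kappa)J\le4J$.

Thus $X(s)\succeq2N_0$, and so $x(s)\ge2\kappa\lambda v>\kappa v$. By continuity, $x\ge\kappa v$ for all $s\ge-S$. In particular,
$$c\Sigma\preceq N(s)\preceq\Sigma\qquad(s\ge0).\tag{15}$$
On the complement of the known subspace we have $N=0$ and $X=0$. Hence $0\preceq X\preceq\Pi$, and $\operatorname{tr}\Pi Y\le\mathcal E\le2\operatorname{tr}\Pi Y$.

**Bounds on $\mathcal E$.** Restrict to the known subspace, and let $\nu_1\le\nu_2\le\dots$ be the eigenvalues of $\Sigma$ there. By (15), the exterior powers of $G$ satisfy
$$\big\|\wedge^kG(s,-\infty)\big\|\le\big\|\wedge^kG(s,0)\big\|\le e^{-cs(\nu_1+\dots+\nu_k)}.$$
The left side is the product of the $k$ largest singular values. Weak log-majorization implies weak majorization of the squares. Therefore $\operatorname{tr}\Pi Y\le\operatorname{tr}\Pi e^{-2cs\Sigma}$.

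Conversely, let $\psi$ be a unit eigenvector of $\Sigma$ with eigenvalue $\nu>0$, and put $\phi(s)=G(s,-\infty)\psi$. Then
$$\frac d{ds}\|\phi-\psi\|^2=-2\phi^\dagger N\phi+2\operatorname{Re}\psi^\dagger N\phi\le\tfrac12\psi^\dagger N\psi\le\tfrac12\nu|x|_\infty.$$
So $\|\phi-\psi\|^2\le\nu(s+C)/2$. For $s\ge1$ and $\nu\le c/s$, it follows that $\|\phi\|\ge1/2$. Summing over an eigenbasis gives $\operatorname{tr}\Pi Y\ge n(c/s)/4$.

**Bounds on $\mathcal L$.** We have $\dot{\mathcal L}=-2(\operatorname{tr}N^2-\operatorname{tr}NXNX)\le0$. From $0\le x_j\le1$, (14) and (15), for $s\ge0$,
$$\mathcal L\asymp\operatorname{tr}\Sigma(I-X)\asymp\operatorname{tr}NY=-\tfrac12\frac d{ds}\operatorname{tr}\Pi Y.$$
Integration gives $\int_s^\infty\mathcal L\asymp\mathcal E(s)$. Monotonicity then gives $\mathcal L(s)\le C/s$. ∎

### B Proof of Lemma 3

#### B.1 Estimates for the Initial Unitary

We use the logarithmic Sobolev inequality on the unitary group [21] in its moment form [22]. Let $f$ be a Lipschitz function of independent Haar-random $d\times d$ unitaries, and let $|\nabla f|$ be its local Lipschitz constant in the Hilbert–Schmidt norm. Then, for an absolute constant $c_0$ and all $p\ge2$,
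$$\|f-\mathbb Ef\|_{L^p}\le c_0\sqrt{p/d}\,\big\||\nabla f|\big\|_{L^p}.\tag{16}$$

For deterministic $h$, write $f\prec h$ if $\|f\|_{L^p}\le(p\ell)^Ch$ for all $p\ge2$. This relation is stable under products and under maxima of $d^{O(1)}$ variables. By (16), $|\nabla f|\prec h$ implies $f-\mathbb Ef\prec h/\sqrt d$. By Markov's inequality, $f\prec h$ implies $|f|\lesssim h$ with probability at least $1-d^{-9b}$.

All functions below are $d^{O(1)}$-Lipschitz in $s$ and $\theta$ on the stated ranges. A grid therefore makes their bounds uniform in these parameters.

Part (a) now follows from (9), the Lipschitz bound on $\Psi_s$ and $\|\rho\|_{\rm HS}\le1$.

For part (b), define
$$B(w)=Z\big(W_0M(w)^\dagger W_0\big),\qquad D(w')=M(w')-W_0M(w')^\dagger W_0,$$
$$B_2(w',w)=Z\big(D(w')M(w)^\dagger W_0+W_0M(w)^\dagger D(w')\big).$$
Cyclicity of the trace gives $\langle q,B(w)\rangle=\langle w,B(q)\rangle$. We claim that, for $0\le s\le\ell$,
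$$|y(s)|_\infty\prec\sigma(s),\qquad\|B\|_{1\to\infty}\prec1,\tag{17}$$
$$\|B\|_{\infty\to2}+\|B_2\|_{\infty\times\infty\to2}\prec d^{-1/2},\tag{18}$$
$$|B(y(s))|_\infty\prec e^{\lambda s}d^{-1},\qquad|\langle v,B(y(s))\rangle|\prec e^{\lambda s}d^{-3/2}.\tag{19}$$
Each scalar function used in the proof is a sum of terms that acquire a nonzero power of $e^{i\theta}$ under $W_0\mapsto e^{i\theta}W_0$. It therefore has mean zero, and only its gradient must be bounded.

*Proof of (17).* We have $y_j(s)=\operatorname{tr}(M(q)^\dagger W_0)$ with $q=te^{sK}e_j$, and $|q|_2\le be^{\lambda s}+\sqrt t\,e^{\lambda's}$. This gives the first bound.

The gradient of $\operatorname{Tr}(\rho_jW_0\rho_kW_0)$ is at most $\|\rho_jW_0\rho_k\|_{\rm HS}+\|\rho_kW_0\rho_j\|_{\rm HS}$. Each summand is at most the largest modulus of a matrix element of $W_0$ between Schmidt vectors, which is $\prec d^{-1/2}$. Hence $\operatorname{Tr}(\rho_jW_0\rho_kW_0)\prec1/d$, which gives the second bound.

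*Proof of (18).* Fix $|q|_2,|w|_\infty,|w'|_\infty\le1$. By (2), the gradients of $\langle q,B(w)\rangle$ and $\langle q,B_2(w',w)\rangle$ are at most $C/\sqrt d$. Both forms are real-multilinear. Their suprema are thus at most twice their maxima over $1/6$-nets of the unit balls, which have $e^{O(t)}$ points. Inequality (16) with exponent $p+t$ bounds the $L^p$ norms of these maxima by $C\sqrt{p+t}/d$. Now use $t\le bd$.

*Proof of (19).* Vary $W_0$ in a direction $H$ with $\|H\|_{\rm HS}=1$. Note that $\sigma(s)\le Ce^{\lambda s}d^{-1/2}$, and that $y$ changes by a vector $y'$ with $|y'|_2\le Ce^{\lambda s}d^{-1/2}$.

For $B(y)_j$, the two explicit factors $W_0$ contribute at most $2b|y|_\infty$ to the derivative. The change of $y$ contributes at most $\|B\|_{1\to\infty}|y'|_2$. The gradient is therefore $\prec e^{\lambda s}d^{-1/2}$.

For $\langle v,B(y)\rangle$, the corresponding contributions are at most $C|y|_\infty d^{-1/2}$ and $|B(v)|_2|y'|_2$. By (17) and (18), the gradient is $\prec e^{\lambda s}/d$. This proves (19).

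Let $\mathcal G$ be the event on which (a) and (17)–(19) hold with $\lesssim$. On $\mathcal G$, Riesz–Thorin interpolation for the linear map $w\mapsto B(\bar w)$ also gives
$$\|B\|_{2\to2}\le\big(\|B\|_{1\to\infty}\|B\|_{\infty\to1}\big)^{1/2}\lesssim d^{-1/4}.\tag{20}$$

#### B.2 Bound on Every Coordinate

We work on $\mathcal G$, at times with $\sigma(s)\le1$, so that $s\le\ell$. By (3),
$$\dot z=Kz-E,\qquad E=Z\big(WM(z)^\dagger W\big).$$
Put $J(s)=\int_0^s|z|_\infty$. Then $\|W-W_0\|\le2bJ$, and so $|E-B(z)|_\infty\le4b^2J|z|_\infty$.

Let $P_s$ be the semigroup of the real-linear map $K-B$. By (20), $\|P_s\|_{2\to2}\le2e^{\lambda s}$. Inserting this, (13) and (17) into
$$P_s=e^{sK}-\int_0^se^{(s-s')K}BP_{s'}\,ds'$$
gives $\|P_s\|_{\infty\to\infty}\lesssim e^{\lambda s}$.

The difference $w=z-y$ satisfies $w(0)=0$ and
$$\dot w=(K-B)w-B(y)-\big(E-B(z)\big).$$
By (17) and (19), there is thus a $\Lambda=\ell^C\ge147b$ such that
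$$|z(s)|_\infty\le\Lambda\sigma(s)+\Lambda\max_{s''\le s'\le s}e^{\lambda(s-s')}|z(s'')|_\infty^2.\tag{21}$$

The function $\varphi(s)=3\Lambda\sigma(s)+\Lambda^4e^{\lambda s}/d$ is increasing and log-convex. For large $d$, it satisfies $\varphi(0)^2\le49b\Lambda^2/d$, and $|z(0)|_\infty<\varphi(0)$.

Suppose that $|z|_\infty\le\varphi$ on $[0,s]$. By log-convexity, $e^{-\lambda s'}\varphi(s')^2$ is largest at an endpoint of this interval. Hence (21) gives
$$|z(s)|_\infty\le\Lambda\sigma(s)+49b\Lambda^3e^{\lambda s}/d+\Lambda\varphi(s)^2\le\tfrac13\varphi(s)+\Lambda\varphi(s)^2.$$
This is at most $\frac23\varphi(s)$ as long as $\sigma(s)\le1/(6\Lambda^5)$. By continuity, $|z|_\infty\le\varphi\lesssim\sigma$ throughout this range, which determines $C_1$.

#### B.3 The Cubic Error

Integrating (3) gives $\|W-W_0-D(\int_0^sz)\|\le2b^2J^2$. Consequently,
$$E=B(z)+B_2\Big(\int_0^sz,\ z\Big)+E_3,\qquad|E_3|_\infty\le CJ^2|z|_\infty\lesssim\sigma^3.$$
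By (18), $|E|_2\lesssim d^{-1/2}\sigma+\sigma^3$.

We have $\dot w=Kw-E$. Write $w=\gamma v+w^\perp$ with $w^\perp\perp v$. Since $e^{\lambda'(s-s')}\sigma(s')\le\sigma(s)$ for $s'\le s$,
$$|w^\perp(s)|_2\le\int_0^se^{\lambda'(s-s')}|E|_2\,ds'\lesssim d^{-1/2}\sigma(s)+\sigma(s)^3.$$

For the component along $v$, use $\langle v,B(z)\rangle=\langle v,B(y)\rangle+\langle w,B(v)\rangle$. With (18), (19) and the bound on $w^\perp$,
$$|\dot\gamma-\lambda\gamma|\lesssim d^{-1/2}|\gamma|+e^{\lambda s}d^{-3/2}+d^{-1}\sigma+d^{-1/2}\sigma^2+\sigma^3.$$
Here $d^{-1/2}\sigma^2\le d^{-1}\sigma+\sigma^3$ and $d^{-1}\sigma\le Ce^{\lambda s}d^{-3/2}$. Log-convexity of $\sigma$ gives
$$e^{\lambda(s-s')}\sigma(s')^3\le e^{\lambda s}\sigma(0)^3+\sigma(s)^3\le Ce^{\lambda s}d^{-3/2}+\sigma(s)^3.$$
Grönwall's inequality now yields $|\gamma|\lesssim e^{\lambda s}d^{-3/2}+\sigma^3\le d^{-1/2}\sigma+\sigma^3$. ∎

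### C Proof of Lemma 5

Let $\Xi_j$ be the $d\times r_j$ matrix with columns $|\xi_{j,k}\rangle$, and let $\Xi=(\Xi_1,\dots,\Xi_t)$. Comparability gives $t\le b_0d$, $r_j\le b_0d/t$ and $\operatorname{Tr}\rho_j^2\le b_0t/d$. Independent Haar-random subspaces are almost surely in general position, so $d_S=\min(\bar rt,d)$.

**Spectrum of $\Sigma$.** For a unit vector $\psi$, the variable $\|\Xi_j^\dagger\psi\|^2$ has law $\mathrm{Beta}(r_j,d-r_j)$. Its product with an independent $\mathrm{Gamma}(d)$ variable has law $\mathrm{Gamma}(r_j)$. Jensen's inequality thus gives $\mathbb E\exp(\frac d2\|\Xi^\dagger\psi\|^2)\le2^{\bar rt}$. A $1/4$-net of the sphere yields
$$\mathbb P\big(\|\Xi\|^2>2h\big)\le e^{Cd-hd/2}.\tag{22}$$
This bounds $\|\Sigma\|\le b_0\|\Xi\|^2$.

Realize $\Xi_j$ as the polar factor of a matrix $\Gamma_j$ with independent complex Gaussian entries of variance $1/d$. Then
$$\sum_j\mathbb E\|\Gamma_j-\Xi_j\|_{\rm HS}^2\le\sum_j\mathbb E\|\Gamma_j^\dagger\Gamma_j-I\|_{\rm HS}^2=\sum_j\frac{r_j^2}d=o(d).$$
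By the Hoffman–Wielandt inequality for singular values, $\Xi$ and $(\Gamma_1,\dots,\Gamma_t)$ have the same limiting singular value distribution. The Marchenko–Pastur theorem gives the limit $\mu_\alpha$ for $\Sigma_0$.

**The overlap matrix.** We have $(\mathbb EK\,w)_j=a_jw_j+\langle\mathbf 1,w\rangle$. The top eigenvalue is $\bar\lambda$, and it lies in $[a+1/b_0,a+1]$ because at least $t/b_0$ of the $a_j$ equal $a$. The second eigenvalue is $a$. The normalized top eigenvector $\bar v_j\propto(\bar\lambda-a_j)^{-1}$ has entries bounded above and below by positive constants.

Let $\widetilde K=K-\mathbb EK$, which has zero diagonal. For $j\ne k$, the gradient of $\operatorname{Tr}\rho_j\rho_k$ is at most
$$C\|\rho_j\rho_k\|_{\rm HS}\le C\,\frac td\max_{i,i'}|\langle\xi_{j,i}|\xi_{k,i'}\rangle|\prec t\,d^{-3/2}.$$
Hence $\widetilde K_{jk}\prec1/d$. Given $\rho_j$, the entries of row $j$ are independent and centered. So also $|\widetilde K\bar v|_\infty\prec\sqrt t/d$.

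In $\mathbb E\operatorname{Tr}\widetilde K^4$, the at most $2t^3$ nonzero terms with a repeated index contribute $\lesssim1/d$. By Schur's lemma, $\rho_j-I/d$ is isotropic in the space of traceless Hermitian matrices, with variance at most $(d^2-1)^{-1}$ in each direction. A term with four distinct indices is therefore at most $(d/t)^4(d^2-1)^{-3}$. Thus $\mathbb E\operatorname{Tr}\widetilde K^4\lesssim1/d$, and $\|\widetilde K\|\le d^{-1/5}$ with probability tending to one.

The inequalities of Weyl and Davis–Kahan now give the claims on the eigenvalues, as well as $|v-\bar v|_2=O(d^{-1/5})$. In the eigenvalue equation
$$(\lambda-a_j)v_j=\langle\mathbf 1,v\rangle+(\widetilde K\bar v)_j+\big(\widetilde K(v-\bar v)\big)_j,$$
the last two terms tend to zero uniformly in $j$. So $|v-\bar v|_\infty\to0$, which proves regularity.

**Balance.** For flat samples and a bounded Lipschitz function $\varphi$, let $f_j=\operatorname{Tr}\rho_j\varphi(\Sigma)$. Its mean does not depend on $j$. The map $\Sigma\mapsto\varphi(\Sigma)$ is Lipschitz in the Hilbert–Schmidt norm, and $\Sigma=\frac d{rt}\Xi\Xi^\dagger$. Hence $|\nabla f_j|\le C_\varphi(1+\|\Xi\|)$.

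By (16) and (22), $\operatorname{Var}f_j=O(1/d)$. The empirical variance of the $f_j$ therefore tends to zero in probability, and their average is $\operatorname{tr}\Sigma\varphi(\Sigma)$. Choose $\varphi(\nu)=\nu^k$ on $[0,b]$. ∎

### D Proof of Theorem 4

Condition on samples that satisfy Lemma 5. Then $\lambda=1+a+O(d^{-1/5})$, and
$$|Kw-aw-\langle\mathbf 1,w\rangle\mathbf 1|_2\le d^{-1/5}|w|_2.\tag{23}$$
Put $\tau(s)=\sqrt t\,e^{as}/d$, so that $\tau(s_0)=1$. By hypothesis,
$$e^{\lambda s_0}/d\sim\big(d^{\bar g}/\sqrt t\big)^{1/(1-\bar g)}$$
is negligible. Hence $s_0\le\ell$, and $\sigma\sim\tau$ on $[0,s_0]$. Choose $s_1$ with $\tau(s_1)=\ell^{-A}$ for a sufficiently large constant $A$. Then $s_0-s_1=O(\ln\ell)$.

**The risk stays maximal.** Let $H(s)$ be the derivative of $W(s)$ with respect to $W_0$ in a direction with $\|H(0)\|_2=1$, and put $h=Z(H)$. Differentiating (3) gives
$$\frac d{ds}\|H\|_2\le2\sqrt\lambda\,|h|_2+2b|z|_\infty\|H\|_2,$$
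$$\frac d{ds}|h|_2\le\big(\lambda+\|B\|_{2\to2}+2\lambda\|W-W_0\|\big)|h|_2+2b\sqrt\lambda\,|z|_\infty\|H\|_2.$$
So $\max(|h|_2,\frac12\sqrt\lambda\|H\|_2)$ grows at a rate of at most
$$\lambda+\|B\|_{2\to2}+2\lambda\|W-W_0\|+4b|z|_\infty.$$
On $\mathcal G$, Lemma 3(b) and (20) show that the last three terms have bounded integral over $[0,s_1]$. For every $W_0$ and at all times, $\|H\|_2$ grows at a rate of at most $4b$.

The flow commutes with global phases, so $\mathbb EW(s)=0$. Inequality (16) with $p=2$, together with $\mathbb P(\mathcal G^c)\le d^{-8b}$, gives, for $s\le s_0+T$,
$$\mathbb E|\operatorname{tr}W(s)|^2+\mathbb E|\operatorname{tr}\Sigma W(s)|^2\lesssim e^{8bT}\big(e^{\lambda s_0}/d\big)^2.$$
Both traces are $C$-Lipschitz in $s$. By Chebyshev's inequality on a grid, their suprema over $[0,s_0+T]$ are negligible with probability tending to one. This proves $R(s_0+T)\to1$, and Lemma 4 gives $L(s_0+T)\ge c$.

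**The loss drops.** Let $\zeta=d\,z(0)/\sqrt t$. Then $\mathbb E|\zeta|_2^2=d/(rt)$, and (16) gives $\|\zeta_j\|_{L^p}\le C\sqrt p$. For fixed $p\ge2$, the function $|\zeta|_p$ has gradient at most $C\sqrt d\,t^{-1/p}$, so its variance tends to zero. Therefore, with probability tending to one, $|\zeta|_2\ge c$ and $|\zeta|_{34}\le C$.

Put $w=z-\tau\zeta$. By (23), (10) and the negligibility of $e^{\lambda s_0}/d$, the difference $y-\tau\zeta$ is negligible in $|\cdot|_2$ on $[0,s_0]$. For large $A$, Lemma 3(b) thus gives $|w|_2\le\tau(s_1)^{5/2}/\ell$ on $[0,s_1]$.

Assume that $|w|_2\le\tau^2$ on $[s_1,s]$, where $s\le s_0$. In the following bounds, $\tau$ stands for $\tau(s)$. Then $\int_0^s|w|_2\le C\tau^2$, and $\|W-W_0\|_2\le C\tau$ on $[0,s]$.

Let $\zeta'$ retain those entries of $\zeta$ whose modulus is at most $\tau^{-1/8}$. The bound on $|\zeta|_{34}$ gives $|\zeta-\zeta'|_2\le C\tau^2$. For $D=D\big(\zeta'\int_0^s\tau(s')\,ds'\big)$, integration of (3) gives
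$$\|D\|\le C\tau^{7/8},\qquad\|W(s)-W_0-D\|_2\le C\tau^{15/8}.$$

In $Z(WM(\zeta)^\dagger W)$, replace $\zeta$ by $\zeta'$ and then $W$ by $W_0+D$. The error is at most $C\tau^{14/8}$. The resulting terms of degree zero and one in $D$ are negligible by (18), and the term of degree two is at most $C\tau^{13/8}$. Since $\tau\ge\ell^{-A}$,
$$|Z(WM(\zeta)^\dagger W)|_2\le C\tau^{13/8}.$$

The difference $w$ evolves by
$$\dot w=Kw-Z(WM(w)^\dagger W)+\tau(K-a)\zeta-\tau Z(WM(\zeta)^\dagger W).$$
By (2), $|\langle w,Z(WM(w)^\dagger W)\rangle|\le\langle w,Kw\rangle$. Both $\langle\mathbf 1,z\rangle=\operatorname{tr}\Sigma W$ and $|\tau\langle\mathbf 1,\zeta\rangle|\lesssim t^{-1/2}$ are negligible with probability tending to one. With (23) and $|w|_2\le\tau^2$, we obtain
$$\frac d{ds}|w|_2^2\le4a|w|_2^2+C\tau^{37/8}.$$
Since $\dot\tau=a\tau$, integration gives $|w|_2^2/\tau^4\le o(1)+C\tau^{5/8}$.

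By continuity, the assumption $|w|_2\le\tau^2$ persists until $\tau$ reaches a small constant $c_1$. At that time, $|z|_2\ge c_1|\zeta|_2-c_1^2$ is bounded below by a positive constant. The loss is nonincreasing, so $L(s_0+T)\le1-c$. ∎

### E Realization by a Parameterized Circuit

The following argument is an elementary variant of the overparameterized limit in [6]. Let $d$ be a power of two and
$$V(\vartheta)=e^{i\vartheta_PH_P}\cdots e^{i\vartheta_1H_1}.$$
The circuit has $k$ layers, each containing every Pauli string once, so $P=kd^2$. We train it by $\dot\vartheta=-k^{-1}\nabla_\vartheta L$, starting from $\vartheta=0$.

We have $\partial_lV=iA_lH_lA_l^\dagger V$, where $A_l$ is the product of the later gates. The gradient of $L$ on the unitary group has norm at most $2\sqrt b$, so $|\vartheta_l(s)|\le Cs/k$. Within one layer, all $A_l$ therefore lie within $Cd^2s/k$ of a single unitary $A$.

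For this $A$, the matrices $iAH_lA^\dagger V$ form an orthonormal basis of the tangent space. Summing over the layers shows that $W=U^\dagger V(\vartheta)$ satisfies
$$\|\dot W-F(W)\|_2\le Cd^4s/k.$$
The vector field $F$ is $4b$-Lipschitz in $\|\cdot\|_2$ on unitaries. For $k\ge d^{5+8b}$, the circuit thus stays within distance $\lesssim1/d$ of the flow (3) for all $s\le2\ell$. Hence Theorem 1 on this interval, Theorem 2, parts (a) and (b) of Theorem 3, and Theorem 4 also hold for this circuit.
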